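# When On-Policy Model Error Suffices: A Two-Sided Return-Gap Bound Without Model Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the discounted return of a fixed policy can move when a contracting closed loop is replaced by a learned model whose error is small on average under the true invariant measure. A recent bound for this problem assumes Lipschitz model error and contains a drift term that does not vanish with the average error $\bar\epsilon_\mu$. We replace it, under the same hypotheses, by a bound attained with equality. The extremal example shows that, without noise, no horizon-free guarantee can vanish with $\bar\epsilon_\mu$ unless the Lipschitz constant is small. Our main theorem shows that Gaussian process noise removes this obstruction for every measurable model with bounded error. It determines the worst-case excess of the normalized gap over $\bar\epsilon_\mu$, up to an explicit polynomial factor, in every dimension and at every discount. For contraction rate $\rho$ and a stationary start, the worst-case normalized gap is $\bar\epsilon_\mu+\bar\epsilon_\mu^{\,2/(1+\rho)+o(1)}$. If the largest error can displace the state by $m$ stationary noise scales, the best constant in a linear bound is $e^{m^2/8}$, up to polynomial factors.

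## 1 Introduction

A world model is trained on states visited by the real system and then run on states it generates itself. Even when the real system is stable, the model may contain a spurious attractor in a region that the data almost never reach. A long rollout can find that region and stay there. Whether a small training error certifies the predicted return therefore depends on how often the rollout enters such a region and how quickly it leaves.

The paper *On-Policy Model Error Suffices*, cited below as [OP], studies this question for a contracting true closed loop $F$ and a learned closed loop $\hat F$. Let $\psi=\|F-\hat F\|$ be $L_\psi$-Lipschitz, with mean $\bar\epsilon_\mu$ under the true invariant measure $\mu$. Theorem 1 of [OP] states that

$$
|J(F)-J(\hat F)|\le\frac{\gamma L_r}{(1-\gamma)(1-\bar\rho)}\left(\bar\epsilon_\mu+\frac{L_\psi C_{\rm mix}(1-\gamma)}{1-\gamma\alpha}+\frac{L_\psi B}{1-\bar\rho}\right).\tag{1}
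$$

Here $\bar\rho$ bounds $\|\nabla F\|$ on the segments joining the two rollouts, $C_{\rm mix}\alpha^t$ bounds the distance to equilibrium, and $B$ bounds $\psi$ along the learned rollout. The last term survives both $\bar\epsilon_\mu\to0$ and $\gamma\to1$. The stochastic theorem of [OP] avoids it, but at long horizons needs $L_\psi<1-\rho$. Neither result establishes that on-policy error suffices when the error is large and localized.

**Main focus.** We settle that case for systems with Gaussian process noise, which is the noise used in the experiments of [OP]. Theorem 1 requires no continuity or contraction of the model, and allows any finite supremum error. Its leading term is $\bar\epsilon_\mu$ with the optimal constant. Its remainder is matched by a lower bound, up to a factor polynomial in the contraction time, the error-to-noise ratio and $\log(1/\bar\epsilon_\mu)$.

**Extensions and examples.** Theorem 2 needs no noise. It improves (1) under the hypotheses of [OP] and is attained by a scalar system. We also obtain the accuracy thresholds at which on-policy error becomes informative, and a bound on the shift of the invariant measure. The body contains the statements and a proof sketch. Full proofs are in the appendices.

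## 2 Related work

**Lipschitz model-based RL.** Asadi et al. (2018) bound value errors by the supremum of the one-step Wasserstein error, and Rudolf and Schweizer (2018) give weighted-supremum bounds for Markov chains. Gelada et al. (2019) allow on-policy losses when the model's value function is Lipschitz. The total-variation simulation lemma (Kearns and Singh, 2002) needs no smoothness but costs another factor of the horizon. Theorem 2 is an elementary sharpening of the recursions used in this literature and in [OP].

**Perturbation of noisy dynamics.** Durmus et al. (2021), following Eberle and Zimmer (2019), treat Gaussian autoregressions with nonsmooth bounded perturbations. They prove geometric ergodicity of the perturbed chain and time-uniform bounds linear in the supremum error. Bogachev et al. (2014, 2018) bound distances between stationary diffusions by integrals of the drift difference. Ergodicity and Poisson-equation methods of this kind can give linear bounds in an averaged error. Our contribution is to identify the leading constant, the second-order exponent and the exponential order of the worst amplification. To our knowledge these were not known.

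**Inexact Langevin dynamics.** Yang and Wibisono (2022) prove stability under an exponential-moment condition on the score error. For bounded errors this gives guarantees at the scale of the root-mean-square error, which may be of order $\sqrt{\bar\epsilon_\mu}$. Cao et al. (2026) and Gu et al. (2026) show that moment bounds alone are insufficient. Theorem 1 quantifies how much average accuracy compensates for a given supremum error.

**Distinctions from close relatives.** *Compare with shifted interpolation* (Bok et al., 2024): Lemma 1 is their argument, with their constant, and we reprove it because only one of our two maps contracts. Used alone, it gives a bound whose ratio to $\bar\epsilon_\mu$ diverges as $\bar\epsilon_\mu\to0$.

*Compare with noise stability* (Borell, 1985): one step of Lemma 2 is a version of Borell's inequality for a nonlinear chain.

*Compare with Doeblin's argument*: Lemma 3 follows that classical scheme, but uses on-policy accuracy to improve the mixing rate of the learned chain. This improvement produces the exponent $m^2/8$.

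## 3 Problem setup

With the policy absorbed into the maps, the true and learned rollouts in $\mathbb R^d$ are

$$
x_{t+1}=F(x_t)+\sigma w_t,\qquad \hat x_{t+1}=\hat F(\hat x_t)+\sigma w_t,\qquad x_0=\hat x_0\sim\nu,
$$

where $\nu$ has a finite first moment. Their kernels are $P$ and $\hat P$. For $\gamma\in(0,1)$, put $J(F)=\mathbb E\sum_{t\ge0}\gamma^tr(x_t)$, and define $J(\hat F)$ likewise. We write $\nu h=\int h\,d\nu$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 3.1 Assumptions

**Assumption 1** (Closed-loop contraction). $F$ is $\rho$-Lipschitz, with $0<\rho<1$.

**Assumption 2** (Lipschitz reward). $r$ is $L_r$-Lipschitz, with $L_r>0$.

**Assumption 3** (Bounded model error). $\hat F$ is Borel, and $\psi=\|F-\hat F\|\le\epsilon_0$ for some $\epsilon_0\in(0,\infty)$.

**Assumption 4** (Process noise). $\sigma>0$, and the $w_t$ are independent $N(0,I_d)$ vectors, independent of $x_0$.

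These assumptions also cover states projected onto a compact convex region after each step. Apply the results to the pre-projection chain, with maps $F\circ\Pi$ and $\hat F\circ\Pi$ and reward $r\circ\Pi$. Assumption 3 is automatic if both maps preserve the region.

We measure the gap on the scale of a one-step error:

$$
\Delta:=\frac{(1-\gamma)(1-\gamma\rho)}{\gamma L_r}\,|J(F)-J(\hat F)|.
$$

The classical bound is $\Delta\le\epsilon_0$. We call a bound on $\Delta$ *horizon-free* if it is uniform in $\gamma$.

### 3.2 The invariant measure

The kernel $P$ contracts the Wasserstein distance $W_1$, so it has a unique invariant law $\mu$ with finite mean. Let $\bar\epsilon_\mu=\mu\psi$, and set

$$
s=\frac{\sigma}{\sqrt{1-\rho^2}},\qquad m=\frac{\epsilon_0}{(1-\rho)s},\qquad c=\sqrt{\frac{1-\rho}{1+\rho}},\qquad \beta=\frac{\epsilon_0}{\sigma}=cm.
$$

Thus $s$ is the scale of stationary fluctuations, and $m$ is the largest displacement the model can sustain in units of $s$. For an accuracy level $0<\epsilon\le\epsilon_0/2$, define $z\ge0$ and three further quantities by

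$$
p=\frac{\epsilon}{\epsilon_0}=\Phi(-z),\qquad q=\Phi(z-m),\qquad K=e^{-c^2(z-m)_+^2/2}.
$$

In the extremal example, $p$ measures how often the rollout enters the inaccurate region, $q$ how quickly it escapes, and $K$ how likely one error is to be followed by another.

## 4 Main results

### 4.1 The two-sided return-gap bound

**Theorem 1** (Return gap without model regularity). *Let Assumptions 1–4 hold, with $\bar\epsilon_\mu\le\epsilon$ and $0<\epsilon\le\epsilon_0/2$. Put*

$$
\Gamma=\frac{\gamma\beta K}{p+q+1-\gamma},\qquad N=\left\lceil\frac{2(2+m+z)^2}{1-\rho}\right\rceil .
$$

*(a) If $\nu=\mu$, then*

$$
\Delta\le\bar\epsilon_\mu+\epsilon\,\min\left\{13N^4\,\Gamma,\ \frac{\gamma\beta K}{1-\gamma}\right\}.
$$

*(b) For every $\nu$,*

$$
\Delta\le\bar\epsilon_\mu+\underbrace{13N^4\,\Gamma\,\epsilon}_{\text{compounding}}+\underbrace{(1-\gamma)\,\epsilon_0\left(\frac{\log_+(W_1(\nu,\mu)/s)}{1-\rho}+\frac{25N^3}{p+q}\right)}_{\text{initial transient}} .
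$$

*(c) For every $d,\rho,\sigma,\gamma,L_r,\epsilon_0$ and $\epsilon$, there is an instance with $\nu=\mu$, $\bar\epsilon_\mu=\epsilon$ and*

$$
\Delta\ge\epsilon+\frac{\Gamma\,\epsilon}{13N^4}.
$$

Unlike the drift term in (1), the compounding term is $o(\epsilon)$ uniformly in $\gamma$ and $d$. The initial transient vanishes as $\gamma\to1$.

The next theorem drops Assumption 4 and returns to the hypotheses of [OP]. Deterministic maps are included as point-mass kernels.

**Theorem 2** (Exact bound under Lipschitz error). *Let $P,\hat P$ be kernels with finite first moments on a closed subset of $\mathbb R^d$. Suppose that $W_1(P(x,\cdot),P(y,\cdot))\le\rho\|x-y\|$ with $\rho<1$, that $r$ is $L_r$-Lipschitz, and that $\psi(x)=W_1(P(x,\cdot),\hat P(x,\cdot))$ is $L_\psi$-Lipschitz. Suppose also that $W_1(\nu P^t,\mu)\le\omega_t$ and $\nu\hat P^t\psi\le B$ for all $t$. Then*

$$
|J(P)-J(\hat P)|\le L_r\sum_{t\ge0}\gamma^tu_t,\qquad u_0=0,\quad u_{t+1}=\rho u_t+\min\{B,\ \bar\epsilon_\mu+L_\psi(\omega_t+u_t)\}.\tag{2}
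$$

*For deterministic dynamics with $F$ of class $C^1$ along the segments $[x_t,\hat x_t]$, one may replace $\rho$ by $\bar\rho$. If $\omega_t=\omega_0\rho^t$ and $\bar\epsilon_\mu\le B$, a deterministic scalar system attains equality in (2).*

### 4.2 The three technical ingredients

The lemmas use the hypotheses of Theorem 1. For $b\ge0$, let $S_b(u)=\Phi(\Phi^{-1}(u)+b)$. This function is increasing and concave on $[0,1]$, and $S_b(u)\le u+b/\sqrt{2\pi}$. Put

$$
c_n=\sqrt{\frac{1-\rho^n}{1+\rho^n}},\qquad \lambda_n=\frac{\rho^n}{\sqrt{1-\rho^{2n}}}.
$$

**Lemma 1** (Gaussian comparison). *For $n\ge1$ and Borel $h:\mathbb R^d\to[0,1]$,*

$$
\hat P^nh(x)\le S_{c_nm}\big(P^nh(x)\big),\qquad P^nh(x)\le S_{\lambda_n\|x-x'\|/s}\big(P^nh(x')\big).
$$

However long the model runs, its state is no easier to distinguish from the true state than $N(m,1)$ is from $N(0,1)$.

**Lemma 2** (One-step growth of the rollout error). *For every $k\ge0$,*

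$$
a_k:=\mu\hat P^{k+1}\psi-\mu\hat P^k\psi\le\beta K\epsilon .
$$

To compound, an error must steer the state toward another error. Gaussian isoperimetry limits how often this can happen, whatever the shape of the inaccurate region.

**Lemma 3** (Accurate models mix). *Let $\Lambda=\max\{1/2,\,8N\beta\}$ and suppose $\Lambda p\le q$. There is $\theta\in(0,1/2]$ with $1/\theta\le12N^2/(p+q)$ such that*

$$
{\rm TV}(\nu\hat P^t,\nu'\hat P^t)\le(1-\theta)^{\lfloor t/(2N)\rfloor}
$$

*whenever $\nu$ and $\nu'$ are within $W_1$-distance $(2m+4)s$ of $\mu$.*

Escaping mass need only reach a distribution of moderate density relative to $\mu$. From there the model is accurate enough for the true contraction to bring it to equilibrium.

### 4.3 Proof sketch of Theorem 1

Sharing the noise gives $\mathbb E\|x_{t+1}-\hat x_{t+1}\|\le\rho\,\mathbb E\|x_t-\hat x_t\|+\nu\hat P^t\psi$. Multiplying by $\gamma^{t+1}$, summing, and using Assumption 2 yields

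$$
\Delta\le\hat\epsilon(\nu):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\nu\hat P^t\psi.\tag{3}
$$

For a stationary start, summation by parts gives

$$
\hat\epsilon(\mu)=\bar\epsilon_\mu+\sum_{k\ge0}\gamma^{k+1}a_k.\tag{4}
$$

Lemma 2 bounds each $a_k$ by $\beta K\epsilon$. Discounting cuts off the sum after about $1/(1-\gamma)$ terms, and Lemma 3 cuts it off after about $1/(p+q)$ terms. This accounts for $\Gamma$. Appendix A gives the details, and Appendix B proves the lower bound.

### 4.4 Consequences

Let $\Delta^*(\epsilon)$ be the supremum of $\Delta$ over instances satisfying Assumptions 1–4 with $\nu=\mu$ and $\bar\epsilon_\mu\le\epsilon$. The corollaries are proved in Appendix C.

**Corollary 1** (Asymptotic regime). *Fix $\rho,\sigma,\epsilon_0$. As $\epsilon\to0$, uniformly in $\gamma$ and $d$,*

$$
\Delta^*(\epsilon)=\epsilon+\gamma\,\epsilon^{\,2/(1+\rho)+o(1)}.
$$

Corollary 2 of [OP] obtains a leading term proportional to $\bar\epsilon_\mu$ by assuming that the other terms are negligible. Here their negligibility is proved. Since $\bar\epsilon_\mu\le(\mu\psi^2)^{1/2}$, the square root of any certified bound on the on-policy mean-squared error can serve as $\epsilon$.

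**Corollary 2** (Best linear bound). *The least $C(\rho,m)$ such that $\Delta\le C(\rho,m)\,\bar\epsilon_\mu$ for all instances with $\nu=\mu$ and all $\gamma$ equals $e^{m^2/8}$, up to a factor polynomial in $(1+m)/(1-\rho)$.*

**Corollary 3** (Two accuracy thresholds). *Fix $\rho$ and $\zeta\ge0$. Let $m\to\infty$ with $z=\zeta m$ and $1-\gamma\le p$. Then*

$$
\Delta^*(\epsilon)=\begin{cases}\Theta(\epsilon_0),&\zeta\le1/2,\\ \epsilon\,\exp\{(m-z)^2/2+O(\log m)\},&1/2<\zeta\le1,\\ (1+o(1))\,\epsilon,&\zeta>1.\end{cases}
$$

At long horizons, on-policy accuracy improves the order of the classical bound only below $\epsilon\approx\epsilon_0e^{-m^2/8}$. Compounding becomes negligible below $\epsilon\approx\epsilon_0e^{-m^2/2}$.

**Corollary 4** (Invariant-measure shift). *Under the hypotheses of Theorem 1, every invariant law $\hat\mu$ of $\hat P$ with finite mean satisfies*

$$
W_1(\mu,\hat\mu)\le\frac1{1-\rho}\left(\bar\epsilon_\mu+\frac{13N^4\beta K}{p+q}\,\epsilon\right).
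$$

For Gaussian noise, this removes the condition $L_\psi<1-\rho$ from Theorem 3 of [OP].

**Comparison with the earlier bounds.** Take $\omega_t=C_{\rm mix}\alpha^t$ and the rate $\bar\rho$ in Theorem 2. Keep the second entry of the minimum, insert $u_t\le B/(1-\bar\rho)$ there, and use $1-\gamma\bar\rho\ge1-\bar\rho$. The result is (1), so (2) is never worse. If $\gamma(\rho+L_\psi)<1$, summing the recursion without the cap $B$ instead gives

$$
|J(P)-J(\hat P)|\le\frac{\gamma L_r}{1-\gamma(\rho+L_\psi)}\left(\frac{\bar\epsilon_\mu}{1-\gamma}+\frac{L_\psi C_{\rm mix}}{1-\gamma\alpha}\right).
$$

This has no drift term and implies the stochastic Theorem 2 of [OP].

## 5 Extremal examples

Both examples use $F(x)=\rho x$ and $r(x)=L_rx$.

**Example 1: a ramp without noise.** On $[0,\max\{\omega_0,B/(1-\rho)\}]$, let

$$
\hat F(x)=\rho x+\min\{B,\ \bar\epsilon_\mu+L_\psi x\},\qquad x_0=\omega_0 .
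$$

Both maps preserve the interval, $\mu$ is the point mass at $0$, and $x_t=\omega_0\rho^t$. Induction gives $\hat x_t-x_t=u_t$, so (2) is an equality.

Now take $\omega_0=0$, $\bar\epsilon_\mu>0$ and $L_\psi\ge1-\rho$. The sequence $u_t$ increases to the only fixed point of its recursion, $B/(1-\rho)$. Hence $\Delta\to B$ as $\gamma\to1$, however small $\bar\epsilon_\mu$ is. A horizon-free bound that vanishes with $\bar\epsilon_\mu$ is therefore impossible under the hypotheses of (1) alone.

**Example 2: a noisy trap.** Under Assumption 4, $\mu=N(0,s^2)$. Let

$$
\hat F(x)=\rho x+\epsilon_0\,\mathbf 1\{x>sz\},
$$

so that $\bar\epsilon_\mu=\epsilon$. When $z<m$, the model has a second stable point at $sm$. The barriers to entry and escape are $z^2/2$ and $(m-z)^2/2$, which coincide at $z=m/2$ with value $m^2/8$. Appendix B shows that this example satisfies Theorem 1(c). Placing the error and reward in the first coordinate gives the same example in any dimension.

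## 6 Limitations and extensions

The remainders in Theorem 1(a) and (c) differ by a factor of order $N^8$. The theorem therefore identifies exponents and thresholds, and its numerical constants are conservative. We do not claim that the initial transient is optimal. Theorem 1 requires global contraction of the true map and the same Gaussian noise in both systems. A general nonsingular covariance is covered if the true map contracts after whitening. For other noise laws we prove only Theorem 2. The exact worst case under both Gaussian noise and a prescribed $L_\psi$ remains open, and we do not treat policy optimization.

## 7 Conclusion

For a contracting closed loop without noise, small on-policy error controls long rollouts only when the error field is sufficiently flat. With Gaussian noise it controls them for every bounded error field, with the optimal leading constant. The extra cost of compounding is governed by $\Gamma$, and a scalar model with one spurious attractor incurs that cost up to polynomial factors.

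## A Full proof of the upper bounds

### A.1 Preliminaries

We use two published results.

**Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). A real $\lambda$-Lipschitz function of a standard Gaussian vector has the law of $h^*(Y)$, where $Y\sim N(0,1)$ and $h^*$ is nondecreasing and $\lambda$-Lipschitz.

**Gaussian composition** (Dong et al., 2022). For $0\le k<n$, let $\tilde w_k=w_k+v_k$, where $v_k$ is a Borel function of $\tilde w_0,\dots,\tilde w_{k-1}$ and $\|v_k\|\le b_k$ for constants $b_k$. Then $\mathbb Eh(\tilde w)\le S_b(\mathbb Eh(w))$ for every Borel $h$ with values in $[0,1]$, where $b^2=\sum_kb_k^2$.

Rescale space so that $s=1$. Then $\sigma^2=1-\rho^2$ and $\epsilon_0=(1-\rho)m$. Write

$$
f=\psi/\epsilon_0,\qquad Q=2+m+z,\qquad W(\nu)=W_1(\nu,\mu),\qquad {\rm TV}(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|.
$$

Thus $0\le f\le1$ and $\mu f\le p$. The definition of $N$ gives

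$$
N\ge\frac{4Q}{1-\rho}\ge8,\qquad \beta\le Q,\qquad \max\{1,\Lambda\}\le2N^2,\qquad z^2+5\le N,\qquad \rho^N\le\frac{p}{16Q}.\tag{5}
$$

For the last inequality, use $\rho^N\le e^{-2Q^2}$, $p\ge\varphi(z+1)\ge e^{-1-Q^2/2}$ and $Q\ge2$. We also need five facts.

**(F1)** *Under $\mu$, a $\lambda$-Lipschitz function has the law of $h^*(Y)$ with $h^*$ nondecreasing and $\lambda$-Lipschitz. In particular, its variance is at most $\lambda^2$.*

From a fixed start, $x_n$ is a Lipschitz function of $(w_0,\dots,w_{n-1})$ with constant at most $\sigma(\sum_j\rho^{2j})^{1/2}=1$. Apply isoperimetry and let $n\to\infty$. Quantile functions converge at continuity points, which preserves the Lipschitz bound.

**(F2)** *$W(\nu\hat P^n)\le\rho^nW(\nu)+m$.*

Share the noise with an optimally coupled stationary true rollout.

**(F3)** *If probability measures satisfy $\nu'\le C\nu$, then $W(\nu')\le C(W(\nu)+1)$.*

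For 1-Lipschitz $h$ with $\mu h=0$, we have $\nu'h\le C\nu|h|\le C(W(\nu)+\mu|h|)$. By (F1), $\mu|h|\le1$.

**(F4)** *If $\nu\le C\mu$, then ${\rm TV}(\nu\hat P^n,\nu P^n)\le nC\beta p/2$.*

Expand $\nu\hat P^n-\nu P^n=\sum_{k<n}\nu P^k(\hat P-P)\hat P^{n-1-k}$. Then use $\nu P^k\le C\mu$ and ${\rm TV}(P(x,\cdot),\hat P(x,\cdot))\le\beta f(x)/2$.

**(F5)** *${\rm TV}(\nu P^N,\mu)\le\rho^NW(\nu)$.*

Integrate the second inequality of Lemma 1 over an optimal coupling. Since $\rho^N\le1/2$, we have $\lambda_N/\sqrt{2\pi}\le\rho^N$. The proof of Lemma 1 uses none of (F1)–(F5).

### A.2 Proof of Lemma 1

Let $\ell=\|x-x'\|$. We show that

$$
\hat P^nh(x)\le S_{c_nm+\lambda_n\ell}\big(P^nh(x')\big).
$$

The two claims are the cases $x=x'$ and $(\hat F,m)=(F,0)$. Define

$$
b_k=\sigma\rho^{n-1-k}\,\frac{\rho^n\ell+(1-\rho^n)m}{1-\rho^{2n}},\qquad
R_k=\ell\,\frac{\rho^k-\rho^{2n-k}}{1-\rho^{2n}}+m\,\frac{(1-\rho^k)(1-\rho^{n-k})}{1+\rho^n}.
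$$

Direct calculation gives $R_0=\ell$, $R_n=0$, $R_k\ge0$ for $0\le k\le n$, and

$$
R_{k+1}=\rho R_k+\epsilon_0-\sigma b_k,\qquad \Big(\sum_{k<n}b_k^2\Big)^{1/2}=c_nm+\lambda_n\ell .
$$

Start the learned rollout at $x$ and put $y_0=x'$. Let $\sigma v_k$ be the projection of $\hat F(\hat x_k)-F(y_k)$ onto the centered ball of radius $\sigma b_k$, and set $y_{k+1}=F(y_k)+\sigma(w_k+v_k)$. Then

$$
\|\hat x_{k+1}-y_{k+1}\|\le\big(\rho\|\hat x_k-y_k\|+\epsilon_0-\sigma b_k\big)_+ .
$$

By induction $\|\hat x_k-y_k\|\le R_k$, so $\hat x_n=y_n$. The sequence $y$ is the true rollout from $x'$ driven by $\tilde w=w+v$. Each $v_k$ depends only on $w_0,\dots,w_{k-1}$, which can be recovered recursively from $\tilde w_0,\dots,\tilde w_{k-1}$. Gaussian composition completes the proof. ∎

### A.3 Proof of Lemma 2

The law $\mu=\mu P$ has a positive density. If $\mu f=0$, then $\mu\hat P=\mu$ and $a_k=0$. Otherwise put $n=k+1$. The function $\kappa=\Phi^{-1}(P^nf)$ is finite, and it is $\lambda_n$-Lipschitz by Lemma 1.

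*Step 1: errors at two times under the true dynamics.* We claim that

$$
\int f\,P^nf\,d\mu\le2p\,\Phi(-c_nz).\tag{6}
$$

Let $\kappa^*$ be given by (F1). Since $0\le f\le1$ and $\mu f\le p$, the integral is at most the contribution of the upper $p$-tail of $\Phi(\kappa)$, namely $\mathbb E[\Phi(\kappa^*(Y));Y>z]$.

Let $Y'$ be standard normal and jointly Gaussian with $Y$, with correlation $\rho^n$. Put $l(y)=(\rho^ny-z)/\sqrt{1-\rho^{2n}}$. Then $\Phi(l(Y))=\Pr(Y'>z\mid Y)$, and

$$
\mathbb E\Phi(\kappa^*(Y))=\mu f\le p=\mathbb E\Phi(l(Y)).
$$

Because $l$ has slope $\lambda_n$, the difference $\kappa^*-l$ is nonincreasing. So either $\kappa^*\le l$ on $[z,\infty)$, or $\kappa^*\ge l$ on $(-\infty,z]$. In the first case compare the integrals over $Y>z$ directly. In the second, subtract the integrals over $Y\le z$ from the totals. Either way,

$$
\mathbb E[\Phi(\kappa^*(Y));Y>z]\le\Pr(Y>z,\,Y'>z).
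$$

By exchangeability, the right side equals $2\Pr(z<Y<Y')=2\,\mathbb E[\Phi(-c_nY);Y>z]$. This proves (6).

*Step 2: the effect of one model step.* Let $h=\hat P^kf$ and $b=\Phi^{-1}(\hat Ph(x))$. Gaussian composition with a single shift gives $Ph(x)\ge\Phi(b-\beta f(x))$, and Lemma 1 gives $b\le\kappa(x)+c_nm$. Hence

$$
\hat Ph(x)-Ph(x)\le\beta f(x)\,\varphi(b\wedge0)\le\beta f(x)\,G(P^nf(x)),
$$

where $G(u)=\varphi\big((\Phi^{-1}(u)+c_nm)\wedge0\big)$.

At $u=\Phi(y)$, the derivative of $G$ is $(-y-c_nm)_+\exp(-c_nmy-c_n^2m^2/2)$. This is nonnegative and nonincreasing in $y$. So $G$ is nondecreasing and concave, and $G(0)=0$.

*Step 3: averaging.* Apply Jensen's inequality with the sub-probability measure $f\,d\mu/p$, placing the missing mass at the value $0$. Using (6) and $G(2u)\le2G(u)$,

$$
a_k=\epsilon_0\int(\hat Ph-Ph)\,d\mu\le\beta\epsilon\,G\big(2\Phi(-c_nz)\big)\le2\beta\epsilon\,\varphi\big(c_n(z-m)_+\big)\le\beta K\epsilon .
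$$

The last inequality uses $c_n\ge c$. ∎

### A.4 Proof of Lemma 3

Define $y$ by $\Phi(-y)=\Lambda p$, and set $v=\Lambda p/2$ and $\theta=\Phi(y-m)/2$. Note that $v\ge p/4$. The hypothesis $\Lambda p\le q$ gives $y\ge m-z$ and $p+q\le3q$.

*Step 1: the size of $\theta$.* If $\Lambda\le1$, then $y\ge z$ and $2\theta\ge q$. If $\Lambda>1$, put $a=z-y>0$. By log-concavity, $x\mapsto\Phi(-x-a)/\Phi(-x)$ is nonincreasing. Comparing its values at $m-z$ and $y$ gives $2\theta/q\ge1/\Lambda$. In both cases (5) gives $1/\theta\le4N^2/q\le12N^2/(p+q)$.

*Step 2: a component of bounded density.* Let $\mathcal K=\{\nu:W(\nu)\le2m+4\}$ and $\nu\in\mathcal K$. By (F5) and (5), ${\rm TV}(\nu P^N,\mu)\le p/8\le v$. Let $g$ be the density of $\nu\hat P^N$ with respect to $\mu$, and let $E=\{g>2\theta/v\}$. We claim that

$$
\int\min\{g,\,2\theta/v\}\,d\mu\ge2\theta .
$$

This is immediate if $\mu(E)\ge v$. Otherwise $\nu P^N(E)\le2v=\Phi(-y)$. Lemma 1 and the concavity of $S_m$ then give $\nu\hat P^N(E)\le\Phi(m-y)=1-2\theta$, so $E^c$ contributes at least $2\theta$.

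Normalizing the truncated density gives a probability measure $\eta$ with

$$
2\theta\,\eta\le\nu\hat P^N,\qquad \eta\le\mu/v .
$$

*Step 3: this component equilibrates.* By (F3), $W(\eta)\le1/v$. By (F4), (F5) and (5),

$$
{\rm TV}(\eta\hat P^N,\mu)\le\frac{N\beta p}{2v}+\frac{\rho^N}{v}\le\frac18+\frac18 .
$$

*Step 4: iteration.* For $\nu,\nu'\in\mathcal K$, the corresponding measures $\eta\hat P^N$ and $\eta'\hat P^N$ share mass at least $1/2$. So $\nu\hat P^{2N}$ and $\nu'\hat P^{2N}$ dominate a common measure of mass $\theta$. Removing it gives

$$
(\nu-\nu')\hat P^{2N}=(1-\theta)(\nu_1-\nu_1'),
$$

with probability measures $\nu_1\le2\nu\hat P^{2N}$ and $\nu_1'\le2\nu'\hat P^{2N}$. By (F2), (F3) and (5),

$$
W(\nu_1)\le2\big(\rho^{2N}(2m+4)+m+1\big)\le2m+4,
$$

and the same holds for $\nu_1'$. The argument therefore iterates within $\mathcal K$. Any leftover steps cannot increase total variation. ∎

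### A.5 Proof of Theorem 1(a) and (b)

By (4) and Lemma 2, $\hat\epsilon(\mu)-\bar\epsilon_\mu\le\gamma\beta K\epsilon/(1-\gamma)$. We show below that also

$$
\hat\epsilon(\mu)-\bar\epsilon_\mu\le\frac{12N^4\gamma\beta K\epsilon}{p+q}.\tag{7}
$$

Since $\min\{a/x,b/y\}\le(a+b)/(x+y)$ for positive numbers, these two bounds and (3) prove (a). We prove (b) with $\hat\epsilon(\nu)$ in place of $\Delta$.

*Case 1: $\Lambda p\le q$.* Let $\chi=\mu\hat P-\mu$. By (F4), its positive and negative parts $\chi_\pm$ have a common mass $\delta\le\beta p/2$. The probability measures

$$
\nu_\pm=\frac{\chi_\pm+(\beta p-\delta)\mu}{\beta p}
$$

satisfy $\chi=\beta p\,(\nu_+-\nu_-)$.

Let $h$ be 1-Lipschitz with $\mu h=0$, and write $g=\hat F-F$. Differentiate the Gaussian transition density along the means $F(x)+ug(x)$, $0\le u\le1$. With independent $x\sim\mu$ and $w\sim N(0,I_d)$, this gives

$$
\int|h|\,d|\chi|\le\int_0^1\mathbb E\left[\frac{|g(x)\cdot w|}{\sigma}\,\big|h(F(x)+ug(x)+\sigma w)\big|\right]du\le\beta(1+\epsilon_0).
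$$

The last step uses Cauchy–Schwarz, (F1), and $F(x)+\sigma w\sim\mu$. Since $\epsilon_0\le m$, we get $W(\nu_\pm)\le(1+m)/p+1\le Q/p$. By (F2) and (5), $\nu_\pm\hat P^N\in\mathcal K$. Lemma 3 now gives

$$
a_k=\chi\hat P^k\psi\le\beta\epsilon\,(1-\theta)^{\lfloor(k-N)/(2N)\rfloor}\qquad(k\ge N).
$$

Splitting the next sum at $j=\lceil\theta^{-1}\log(1/K)\rceil$, and using $\log(1/K)\le z^2/2$, gives

$$
\sum_{j\ge0}\min\{K,(1-\theta)^j\}\le\frac{K(z^2/2+2)}{\theta}.
$$

Together with Lemma 2 and (5), this yields

$$
\sum_k(a_k)_+\le\beta K\epsilon\,N\left(1+\frac{z^2+4}{\theta}\right)\le\frac{\beta K\epsilon N^2}{\theta}\le\frac{12N^4\beta K\epsilon}{p+q},
$$

which proves (7).

For (b), let $t_0=\lceil\log_+W(\nu)/(1-\rho)\rceil$. By (F2), both $\nu\hat P^{t_0}$ and $\mu\hat P^{t_0}$ lie in $\mathcal K$. Lemma 3 gives

$$
\hat\epsilon(\nu)-\hat\epsilon(\mu)\le(1-\gamma)\epsilon_0\,(t_0+2N/\theta),
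$$

which is at most the stated transient.

*Case 2: $\Lambda p>q$.* First we show $\Lambda\ne1/2$. Otherwise $\beta\le1/(16N)$, and $c\ge(1-\rho)/2\ge4/N$ gives $m\le1/64$. Then $q>1/4\ge\Lambda p$, a contradiction. Thus $\Lambda=8N\beta>1/2$, and $p+q\le3\Lambda p=24N\beta p$.

Next, $K\ge1/(2N^2)$. If $z\le m$, then $K=1$. If $z>m$, then $\Lambda p>q>1/2$, so $K\ge e^{-z^2/2}\ge2p>1/\Lambda$. Combining these estimates,

$$
\epsilon_0=\frac\epsilon p\le\frac{48N^3\beta K\epsilon}{p+q}.\tag{8}
$$

Since $\hat\epsilon(\mu)\le\bar\epsilon_\mu+\gamma\epsilon_0$ and $N\ge8$, (7) follows.

For (b), use $\hat\epsilon(\nu)\le\epsilon_0$. If $1-\gamma\ge p+q$, the transient alone exceeds $\epsilon_0$. Otherwise (8) gives $\gamma\epsilon_0\le96N^3\Gamma\epsilon\le13N^4\Gamma\epsilon$, and the transient exceeds $(1-\gamma)\epsilon_0$. ∎

## B Proof of the lower bound

Take Example 2 with $s=1$ and $\nu=\mu$, and let $p_t=\Pr(\hat x_t>z)$. The mean difference obeys $\mathbb E(\hat x_{t+1}-x_{t+1})=\rho\,\mathbb E(\hat x_t-x_t)+\epsilon_0p_t$. So (3) is an equality, and

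$$
A:=\frac\Delta\epsilon=\frac{1-\gamma}{p}\sum_t\gamma^tp_t=1+\frac1p\sum_t\gamma^{t+1}(p_{t+1}-p_t).
$$

The map $\hat F$ is increasing, and $\hat x_1\ge x_1\sim\mu$. By induction, the laws of $\hat x_t$ increase stochastically. Hence $p_t$ is nondecreasing in $t$, and $A$ is nondecreasing in $\gamma$.

*Step 1: immediate repetition of an error.* We have

$$
p_1-p_0=\Pr\big(x_0>z,\ z-\epsilon_0<\rho x_0+\sigma w_0\le z\big).
$$

The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $\Pr(0<x_0-z\le\sigma/Q)\ge p\sigma/(2Q)$. Given such an $x_0$, the admissible values of $w_0$ form the interval $(cz-\beta,cz]$ shifted by at most $1/Q$.

The closure of the unshifted interval contains $a=c(z-m)_+\le Q-2$. So the admissible values include an interval of length $\min\{\beta,1/Q\}\ge\beta/Q^2$ lying within $2/Q$ of $a$. On that interval, $\varphi\ge e^{-2}\varphi(a)=e^{-2}K/\sqrt{2\pi}$. Since $\sigma\ge1-\rho$,

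$$
A-1\ge\frac{\gamma(p_1-p_0)}p\ge\frac{(1-\rho)\gamma\beta K}{38Q^3}.\tag{9}
$$

*Step 2: a hitting estimate.* For a set $E$ with $\mu(E)=b>0$, let $\tau_E=\min\{t\ge0:x_t\in E\}$. We claim that

$$
\mathbb E\gamma^{\tau_E}\ge\frac{(1-\rho)\,b}{2(b+1-\gamma)}.\tag{10}
$$

Let $T$ be independent of the chain with $\Pr(T\ge t)=\gamma^t$, and let $V=\sum_{t\le T}\mathbf 1_E(x_t)$. Then $\mathbb EV=b/(1-\gamma)$. The Hermite expansion for a Gaussian pair with correlation $\rho^k$ gives $\Pr(x_t\in E,\,x_{t+k}\in E)\le b^2+\rho^kb$. Therefore

$$
\mathbb EV^2\le2\,\mathbb EV\left(\frac b{1-\gamma}+\frac1{1-\rho}\right).
$$

Now $\mathbb E\gamma^{\tau_E}=\Pr(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$ proves (10).

*Step 3: time spent in the trap.* Let $E=(z,\infty)$ and $E'=(-\infty,z-m]$, which have masses $p$ and $q$. Let $\pi_k$ be the probability that the true chain started at $z-m$ avoids $E'$ at times $1,\dots,k$, with $\pi_0=1$. The true chain is reversible and monotone in its starting point, so

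$$
\Pr(\tau_{E'}=k)=\Pr(x_0\in E',\ x_1,\dots,x_k\notin E')\le q\,\pi_k .
$$

The two rollouts agree up to time $\tau_E$. While $\hat x_t>z$, the variable $\hat x_t-m$ follows the true recursion. Monotonicity and the strong Markov property give $p_t\ge\sum_{j\le t}\Pr(\tau_E=j)\,\pi_{t-j}$. Hence

$$
\sum_t\gamma^tp_t\ge\frac{\mathbb E\gamma^{\tau_E}\;\mathbb E\gamma^{\tau_{E'}}}{q}.
$$

Let $M=\max\{p,q,1-\gamma\}$. Apply this inequality and (10) at the discount $1-M\le\gamma$. Since $A$ is monotone in the discount,

$$
A\ge\frac{(1-\rho)^2}{16M}.\tag{11}
$$

*Step 4: conclusion.* Let $D=p+q+1-\gamma$. If $D\ge(1-\rho)^2/32$, use (9) with $\gamma\beta K=\Gamma D$. Otherwise (11) gives $A>2$, so $A-1\ge A/2\ge(1-\rho)^2/(32D)$, and we use $\Gamma\le Q/D$. In both cases, by (5),

$$
A-1\ge\frac{(1-\rho)^3\,\Gamma}{1216\,Q^3}\ge\frac{\Gamma}{19N^3}\ge\frac\Gamma{13N^4}.
$$

This proves Theorem 1(c). ∎

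## C Proofs of Theorem 2 and the corollaries

**Theorem 2.** Let $e_t=W_1(\nu P^t,\nu\hat P^t)$. The triangle inequality through $\nu\hat P^tP$ gives $e_{t+1}\le\rho e_t+\nu\hat P^t\psi$. For deterministic maps, integrating $\nabla F$ along $[x_t,\hat x_t]$ gives the same inequality with $\bar\rho$. By Kantorovich–Rubinstein duality,

$$
\nu\hat P^t\psi\le\min\{B,\ \bar\epsilon_\mu+L_\psi(\omega_t+e_t)\}.
$$

The recursion in (2) is monotone, so $e_t\le u_t$ by induction. The return gap is at most $L_r\sum_t\gamma^te_t$. Example 1 gives equality. ∎

**Corollary 1.** As $\epsilon\to0$, we have $z^2/2\sim\log(1/\epsilon)$. Thus $K=\epsilon^{c^2+o(1)}$ and $N=O(\log(1/\epsilon))$. Eventually $1/2\le p+q+1-\gamma\le3$. Apply Theorem 1(a) and (c), noting that $1+c^2=2/(1+\rho)$. ∎

**Corollary 2.** If $\bar\epsilon_\mu>\epsilon_0/2$, then $\Delta\le2\bar\epsilon_\mu$. If $\bar\epsilon_\mu=0$, then $\mu\hat P=\mu$ and $\Delta=0$. Otherwise apply Theorem 1(a) with $\epsilon=\bar\epsilon_\mu$. One of $z$ and $m-z$ is at most $m/2$, so

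$$
p+q\ge\Phi(-m/2)\ge\frac{\varphi(m/2)}{1+m/2}.
$$

Moreover, $\sup_zN^4K$ is polynomially bounded in $(1+m)/(1-\rho)$, because $z\le m+(z-m)_+$ and $\sup_uu^8e^{-c^2u^2/2}=O(c^{-8})$. This gives the upper bound.

For the lower bound, take $z=m/2$ and $1-\gamma=p$ in (11). Since $p\le e^{-m^2/8}/2$, we get $A\ge(1-\rho)^2e^{m^2/8}/8$. ∎

**Corollary 3.** If $\zeta\le1/2$, then $M=p$, and (3) and (11) give $(1-\rho)^2\epsilon_0/16\le\Delta^*\le\epsilon_0$.

If $1/2<\zeta\le1$, then $K=1$, $\gamma\ge1/2$ and $q\le p+q+1-\gamma\le3q$. Also $\log(1/q)=(m-z)^2/2+O(\log m)$ and $N=O(m^2)$. Theorem 1(a) and (c) give the claim.

If $\zeta>1$, then $q\ge1/2$ and $N^4\beta K\to0$. ∎

**Corollary 4.** Invariance gives $\hat\epsilon(\hat\mu)=\hat\mu\psi$ for every $\gamma$. Apply the bound on $\hat\epsilon(\nu)$ from Section A.5 with $\nu=\hat\mu$, and let $\gamma\to1$. Then use $W_1(\mu,\hat\mu)\le\rho W_1(\mu,\hat\mu)+\hat\mu\psi$. ∎
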